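\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\sf E}\,}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Vol}{\bf Vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\begin{center}
{\Large\bf How Much of a Convex Body Must Be Cut Away\\[4pt]
for Monte Carlo to Work as It Does on the Ball?}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Fix a relative accuracy $\delta$ and a fraction $\eta>0$. Every convex body in $\R^n$ with centroid at the origin has a convex subset, missing at most a fraction $\eta$ of its volume, on which Monte Carlo maximizes every linear function with $(2\delta-\delta^2)^{-n/2}e^{o(n)}$ samples. Accuracy refers to the maximum over the subset. This is the rate of the Euclidean ball, and it cannot be improved. For the class of origin-symmetric bodies it remains attainable with $\eta\to0$ if and only if $\ln(1/\eta)=o(n)$.
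\end{abstract}

\section{Introduction}

The simplest randomized method of optimization draws points uniformly from the feasible set and reports the best value found. Polyak and Shcherbakov \cite{PS} computed its cost for linear functions on several standard sets in $\R^n$. For a fixed relative accuracy $\delta$, the Euclidean ball takes $(2\delta-\delta^2)^{-n/2}$ samples, up to a polynomial factor. The $l_1$-ball takes about $\delta^{-n}$ samples, which is roughly the square of this number when $\delta$ is small. Thus the ball is the most favorable of their examples, and sets with conic tips are the least favorable.

The formulae in \cite{PS} are exact, but the unfavorable ones are determined by a minute part of the feasible set. We ask how far they can be improved if a fraction $\eta$ of the volume may be discarded. The remaining set must be convex and must be chosen before the objective is known. The function is then maximized over this smaller set.

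Much is known when nothing is discarded. On any convex body with centroid at the origin, about $\delta^{-n}$ samples suffice, even for all linear functions at once \cite{Nas}. Pafis \cite[Theorems 1.2, 1.3]{Paf} locates the logarithm of the required sample size, up to $O(\ln n)$, between a constant multiple of $(1-\delta)^2n$ and $n\ln(1/\delta)$. Ellipsoids minimize the expected relative volume of the convex hull of the sample \cite{Gro}, but this gives no guarantee in a given direction. Exceptional sets of small measure appear in \cite[Theorem 1.6]{BGP}: for any centered log-concave law, a fixed dilate of the hull of $e^{O(n\ln n)}$ samples has measure close to one. Finally, if the points may be placed at will, then $C^n\delta^{-(n-1)/2}$ of them suffice, with an unspecified constant $C$; see \cite{NNR,AFM}.

We show that a small cut makes the ball the \emph{least} favorable set on the exponential scale. In the following list, all bodies have centroid at the origin, and $\eta\le1/3$.
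\begin{itemize}
\item For fixed $\delta$, $\eta$ and confidence level, every origin-symmetric body can be cut so that $O(n^5)(2\delta-\delta^2)^{-n/2}$ samples suffice for each linear function (Theorem~\ref{th:sym}). Without symmetry, the same holds with $e^{O(n^{2/3})}$ in place of $O(n^5)$ (Theorem~\ref{th:gen}, which uses an inequality from the recent preprint \cite{Let}).
\item For the ball, no such cut improves the exponent, even if the uniform sample is replaced by any other random or deterministic design independent of the objective (Theorem~\ref{th:ball}).
\item For fixed $\delta$, the exponent of the ball is attainable for all symmetric bodies exactly when $\ln(1/\eta)=o(n)$ (Corollary~\ref{cor:iff}).
\item For all $\delta$ and $\eta$, the sample size for the worst body after the best cut is
$$\delta^{-(n+1)/2}\bigl(\delta+\eta^{1/n}\bigr)^{-(n-1)/2},$$
up to a factor $C^n$ and at a fixed confidence level (Theorem~\ref{th:trade}). This interpolates between Theorems~1 and~6 of \cite{PS}.
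\end{itemize}

The main difficulty is that a cut creates new extreme points and also shrinks the neighborhoods of the old ones. We therefore define the remaining set through a fixed point, namely, as a level set of the value function of a discounted control problem.

Section~\ref{S:statement} contains an example, the definitions, and the tools. The exact exponent is found in Section~\ref{S:exact}. Section~\ref{S:small} treats exponentially small cuts.

\section{Statement of the Problem}\label{S:statement}

\subsection{A Motivating Example}

Let $Q$ be the unit $l_1$-ball. A uniform point satisfies $x_1\ge1-\delta$ with probability $\delta^n/2$. The obvious remedy is to remove the tips $|x_i|>1/2$, which costs only a fraction $n2^{-n}$ of the volume. However, the function $x_1+x_2$ still has maximum one on the remaining set. On $Q$, the variable $|x_1|+|x_2|$ has the beta distribution with parameters $2$ and $n-1$. Hence the probability of a $\delta$-accurate point for this function is at most $n\delta^{n-1}/(1-n2^{-n})$, and the exponent has not changed. One can go on to cut the edges, the two-dimensional faces, and so on. For a general body it is not clear that such a process ends before most of the volume is gone.

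\subsection{The Optimization Setting}

Throughout, $n\ge2$, $\delta,p\in(0,1)$, and $0<\eta\le1/3$. The letter $C$ denotes positive absolute constants, not always the same. A convex body $Q\subset\R^n$ is \emph{centered} if its centroid is the origin, and \emph{symmetric} if $Q=-Q$. We write $h_Q(c)=\max_{x\in Q}c^\top x$, denote the polar body by $Q^\circ$, and abbreviate $\int f\,d\rho$ to $\rho(f)$.

For a body with the origin in its interior, put
$$
P(Q,\delta)=\inf_{c\ne0}\frac{\Vol\{x\in Q\colon c^\top x\ge(1-\delta)h_Q(c)\}}{\Vol Q}.
$$
The set in the numerator is the \emph{cap} in direction $c$. As in \cite{PS}, the least sample size that gives accuracy $\delta$ with probability $p$, whichever linear function is maximized, is
$$
N_{\min}=\Bigl\lceil\frac{\ln(1-p)}{\ln(1-P(Q,\delta))}\Bigr\rceil .
$$
For fixed $p$ this is of order $1/P(Q,\delta)$, so we state the results in terms of $P$.

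An \emph{$\eta$-trimming} of $Q$ is a convex body $Q'\subset Q$ with $\Vol Q'\ge(1-\eta)\Vol Q$. The problem is: \emph{Given $\delta$ and $\eta$, how large a value of $P(Q',\delta)$ can be secured by trimming, no matter what the centered body $Q$ is?}

The trimming may depend on $\delta$ and $\eta$, but not on $c$. For some objectives, the maximum over $Q'$ may be much smaller than that over $Q$.

\subsection{Supporting Material}

We use four known facts.

\begin{fact}\label{f:gr}
If $Q$ is centered, then $P(Q,\delta)\ge\delta^n/e$ for $0<\delta\le1$.
\end{fact}

Indeed, if $x_0$ is a maximizer, then $(1-\delta)x_0+\delta Q\subset Q$. By Gr\"unbaum's inequality \cite{Gru}, at least $1/e$ of this copy lies in the cap. Since $\eta<1/e$, every $\eta$-trimming of $Q$ has the origin in its interior.

\begin{fact}[Blaschke--Santal\'o and Bourgain--Milman inequalities; see \cite{BM,Sch}]\label{f:pol}
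If a convex body $K\subset\R^d$ has the origin in its interior, then $\Vol K\Vol K^\circ\ge(Cd)^{-d}$. If $K$ is centered, then also $\Vol K\Vol K^\circ\le(C/d)^d$.
\end{fact}

\begin{fact}[{Letwin \cite[Theorem 1.2]{Let}}]\label{f:let}
If $U$ is a log-concave random vector with zero mean and identity covariance, then $\Var(U^\top MU)\le8\tr M^2$ for every symmetric matrix $M$.
\end{fact}

\begin{fact}[The $\eps$-net theorem \cite{HW,BEHW}]\label{f:net}
Let $0<q<1$ and $N\ge Cq^{-1}\bigl(n\ln\frac2q+\ln\frac1{1-p}\bigr)$. With probability at least $p$, a sample of $N$ independent points from a given law on $\R^n$ meets every closed half-space of probability at least $q$.
\end{fact}

Fact~\ref{f:let} enters only through Theorem~\ref{th:gen}. We also need two auxiliary lemmas. Put
$$R(t)=-\frac n2\ln(1-t^2),\qquad 0<t<1 .$$
This is the mutual information of two standard Gaussian vectors with correlation $t$. Gaussian extremality for couplings of a law with itself at a prescribed correlation is proved in \cite{ZCOW}. The first lemma is a statement of this kind with prescribed regression. It serves here only as a tool. We prove it in full, by the stochastic localization of Eldan \cite{El1}; see also \cite{El2} for the balance between entropy and covariance along such processes.

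\begin{lemma}\label{l:pair}
Let $\nu$ be a probability law on $\R^n$ with bounded support, bounded density, and zero mean, and let $0<t<1$. There are random vectors $X,X'$, each with law $\nu$ and with joint density $k$ relative to $\nu\otimes\nu$, and an integrable random variable $\Xi$, such that
\begin{equation}\label{pair}
\E(X'\mid X)=tX,\qquad \E\bigl[k(X,X')e^{-\Xi}\bigr]\le1,\qquad \E\Xi=R(t).
\end{equation}
In particular, $\E\ln k(X,X')\le R(t)$.
\end{lemma}

\begin{proof}
\emph{The process.} Let $s=-\ln(1-t)$, and let $W$ be a Brownian motion with filtration $\F_r$. Let $\nu_r=L_r\nu$ be the probability law with $L_r(x)$ proportional to $\exp(b_r^\top x-\frac12x^\top A_rx)$, where
$$
dA_r=\Sigma_r^{-1}dr,\qquad db_r=\Sigma_r^{-1}a_r\,dr+\Sigma_r^{-1/2}dW_r,\qquad A_0=0,\quad b_0=0,
$$
and $a_r,\Sigma_r$ are the mean and covariance of $\nu_r$. The coefficients are smooth in $(A,b)$. Until explosion, It\^o's formula gives
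\begin{equation}\label{loc}
dL_r(x)=L_r(x)\,U_r(x)^\top dW_r,\qquad U_r(x)=\Sigma_r^{-1/2}(x-a_r).
\end{equation}
It follows that $\nu(L_r\ln L_r)+n(s-r)/2$ is a nonnegative local martingale for $r\le s$, so its paths are bounded. Since $\nu$ has bounded density, the differential entropy of $\nu_r$ is bounded below along each path. This entropy is at most $\frac12\ln\det(2\pi e\Sigma_r)$, and $\Sigma_r$ is bounded. Hence $\Sigma_r^{-1}$ stays bounded along each path, and there is no explosion on $[0,s]$.

For bounded $\varphi$, the process $\nu_r(\varphi)$ is a bounded martingale. Given $\F_s$, draw $X,X'$ independently from $\nu_s$. Each has conditional law $\nu_r$ given $\F_r$, and $k(x,x')=\E L_s(x)L_s(x')$.

\emph{Regression.} Put $V_r=\nu_r(x\varphi)-a_r\nu_r(\varphi)$. By \eqref{loc}, $da_r=\Sigma_r^{1/2}dW_r$ and $d\nu_r(\varphi)=V_r^\top\Sigma_r^{-1/2}dW_r$. Thus $V_r$ has drift $-V_r$, and $e^rV_r$ is a martingale. With $t_r=1-e^{r-s}$ we obtain
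$$
\E\bigl[(X'-a_r)\varphi(X)\mid\F_r\bigr]=V_r-\E(V_s\mid\F_r)=t_rV_r .
$$
For $r=0$ this is the first relation in \eqref{pair}. Taking the coordinates for $\varphi$ also gives
\begin{equation}\label{cross}
\E\bigl[U_r(X)^\top U_r(X')\mid\F_r\bigr]=nt_r .
\end{equation}

\emph{Information.} Put $g_r=1/(1+t_r)$. Let $M(x,x')$ be the value at time $s$ of the stochastic exponential of $\int g_r(U_r(x)+U_r(x'))^\top dW_r$, so that $\E M(x,x')\le1$. The logarithms of $L_s$ and $M$ are polynomials in $x,x'$ with random coefficients, so we may define
$$\Xi=\ln\frac{L_s(X)L_s(X')}{M(X,X')}.$$
Then $\E[ke^{-\Xi}]=\iint k(x,x')\,\E M(x,x')\,d\nu\,d\nu\le1$. Expanding the logarithms gives
\begin{align}
\Xi={}&\sum_{Z=X,X'}\Bigl[\int_0^s(1-g_r)U_r(Z)^\top\bigl(dW_r-U_r(Z)dr\bigr)+\frac12\int_0^s(1-g_r)^2\|U_r(Z)\|^2dr\Bigr]\notag\\
&+\int_0^sg_r^2\,U_r(X)^\top U_r(X')\,dr.\label{xi}
\end{align}
For $\nu$-almost every $x$, the path of $W$ has density $L_s(x)$ given $Z=x$. By Girsanov's theorem, $W-\int U_r(x)dr$ is then a Brownian motion. Since $\E\|U_r(Z)\|^2=n$, each stochastic integral in \eqref{xi} has mean zero and variance at most $ns$. By \eqref{cross},
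$$
\E\Xi=n\int_0^s\bigl[(1-g_r)^2+g_r^2t_r\bigr]dr=n\int_0^s\frac{t_r\,dr}{1+t_r}=n\int_0^t\frac{u\,du}{1-u^2}=R(t).
$$
The last assertion follows from Jensen's inequality.
\end{proof}

From now on, $\Omega$ is the interior of $Q$ and $\mu$ is the uniform law on $\Omega$. For a probability law $\rho$ on $\Omega$, let $D(\rho)=\rho(\ln\frac{d\rho}{d\mu})$ be its relative entropy, which is infinite if $\rho$ has no density. The second lemma converts entropy into volume. For a single linear constraint, such comparisons are known; see \cite{Paf} and the references there.

\begin{lemma}\label{l:vol}
Let $f_1,f_2\ge0$ be bounded convex functions on $\Omega$. If $D(\rho)<\infty$ and $\rho(f_i)\le m_i$ for $i=1,2$, then
$$
\mu\{f_1\le m_1+1,\ f_2\le m_2+1\}\ge\frac{e^{-D(\rho)-2}}{(m_1+1)(m_2+1)} .
$$
\end{lemma}

\begin{proof}
By the Brunn--Minkowski inequality, $G(v)=\mu\{f_1\le v_1,f_2\le v_2\}$ is log-concave. It is also nondecreasing. Partition $\Omega$ into cells $E_j$ according to the value $j$ of $(\lfloor f_1\rfloor,\lfloor f_2\rfloor)$, and put $p_j=\rho(E_j)$. Since $G(j_1+1,j_2+1)\ge\mu(E_j)$, Jensen's inequality gives
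$$
\ln G(m_1+1,m_2+1)\ge\sum_jp_j\ln\mu(E_j)=-\sum_jp_j\ln\frac{p_j}{\mu(E_j)}-\sum_jp_j\ln\frac1{p_j}.
$$
The first sum on the right is at most $D(\rho)$. The second is at most the sum of the entropies of the two coordinates of $j$. A nonnegative integer variable with mean at most $m$ has entropy at most $1+\ln(m+1)$, by comparison with the geometric law.
\end{proof}

\section{Main Results: The Exact Exponent}\label{S:exact}

\subsection{Symmetric Sets}

We start with the unit ball of an arbitrary norm.

\begin{theorem}\label{th:sym}
Every symmetric convex body $Q\subset\R^n$ has an $\eta$-trimming $Q'$ with
$$
P(Q',\delta)\ge\frac{\delta^3\eta}{C\,n^5\ln\frac1{\delta\eta}}\,(2\delta-\delta^2)^{n/2}.
$$
\end{theorem}

The construction applies to any centered $Q$. Choose parameters $0<\eps\le\delta/12$ and $\beta\ge2$, and put
$$t=1-\delta+6\eps,\qquad S=R(t)+\beta .$$
Note that $1-t\ge\delta/2$. Let $\mathcal C$ be the set of bounded nonnegative convex functions on $\Omega$. If $Q$ is symmetric, we also require them to be even. For $\Phi\in\mathcal C$ and $x\in\Omega$, define
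$$
T\Phi(x)=\inf\bigl\{(D(\rho)-S)_++\rho(\Phi)\colon\ \rho\text{ has mean }tx,\ D(\rho)<\infty\bigr\}.
$$
This describes one step of a control problem. From $x$ one moves to a random point with mean $tx$, pays for relative entropy in excess of $S$, and then pays $\Phi$ at the new point.

The uniform law on $tx+(1-t)\Omega$ is admissible and has $D=-n\ln(1-t)$, so $T\Phi$ is bounded. Mixing admissible laws and using the convexity of $D$ shows that $T\Phi$ is convex. In the symmetric case it is even. Thus $T$ maps $\mathcal C$ into itself, and it is nonexpansive in the supremum norm.

The next lemma turns a bound on the \emph{average} cost of one step into a bound for \emph{every} cap of a trimmed body.

\begin{lemma}\label{l:trim}
Let $Q$ be centered. Suppose that, for some $\gamma>0$,
\begin{equation}\label{key}
\mu(T\Phi)\le\mu(\Phi)+\gamma\qquad\text{for all }\Phi\in\mathcal C .
\end{equation}
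Then $Q$ has an $\eta$-trimming $Q'$ with
$$
P(Q',\delta)\ge\frac{\eps^2}{82n}\exp\Bigl(-\beta-\frac{2\gamma}{\eps\eta}-\frac{6n\eps}{\delta}\Bigr)(2\delta-\delta^2)^{n/2}.
$$
\end{lemma}

\begin{proof}
By the contraction principle, there is $\Phi\in\mathcal C$ with
\begin{equation}\label{bell}
\Phi=T\bigl((1-\eps)\Phi\bigr).
\end{equation}
Put $\theta=\gamma/(\eps\eta)$. From \eqref{key} we get $\mu(\Phi)\le\gamma/\eps=\eta\theta$. Let $Q'$ be the closure of $\{\Phi\le\theta\}$. By Markov's inequality, it is an $\eta$-trimming.

Fix $c\neq0$, and write $h=h_{Q'}(c)$ and $H=h_Q(c)$. Fact~\ref{f:gr} gives $(1-h/H)^n\le e\eta\le e/3$. Hence $1-nh/H\le e/3$, and $H\le11nh$.

Take $x$ with $\Phi(x)\le\theta$ and $c^\top x\ge(1-\eps)h$. By \eqref{bell}, there is a law $\rho_0$ with mean $tx$ such that
$$(D(\rho_0)-S)_++(1-\eps)\rho_0(\Phi)\le(1+\eps/2)\theta .$$
We push it inside $Q'$ on average by passing to $\rho=(1-4\eps)\rho_0+4\eps\mu$. Then $D(\rho)\le S+2\theta$ and
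$$
\rho(\Phi)\le\Bigl[(1-3\eps)\Bigl(1+\frac\eps2\Bigr)+\frac{4\eps}3\Bigr]\theta\le(1-\eps)\theta,
\qquad \int c^\top y\,d\rho(y)\ge(t-5\eps)h .
$$
Apply Lemma~\ref{l:vol} with
$$
f_1=\frac{\Phi}{\eps\theta},\quad m_1=\frac1\eps-1,\qquad
f_2(y)=\frac{H-c^\top y}{\eps h},\quad m_2=\frac{H-(t-5\eps)h}{\eps h}.
$$
The set in that lemma is $\{y\colon\Phi(y)\le\theta,\ c^\top y\ge(1-\delta)h\}$, which lies in the cap of $Q'$. Since $m_2+1\le11n/\eps$, its measure is at least $\eps^2e^{-S-2\theta}/(82n)$. Finally,
$$1-t^2\ge(2\delta-\delta^2)(1-6\eps/\delta)\ge(2\delta-\delta^2)e^{-12\eps/\delta},$$
which gives the required bound on $e^{-S}=e^{-\beta}(1-t^2)^{n/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sym}]
We first establish \eqref{key} with $\gamma=Se^{-\beta}$. For $0\le\alpha\le1$, define $T_\alpha\Phi$ in the same way as $T\Phi$, with $\alpha(D(\rho)-S)$ in place of $(D(\rho)-S)_+$. These functions are finite, convex, and even. The expression under the infimum is convex in $\rho$ and affine in $\alpha$, which ranges over a compact interval. Fan's minimax theorem \cite{Fan} therefore gives
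$$T\Phi(x)=\max_{0\le\alpha\le1}T_\alpha\Phi(x).$$

Let $\alpha_i=(1-1/S)^i$ for $i=0,1,\dots$, and let $\alpha_\infty=0$. If $\alpha_{i+1}<\alpha\le\alpha_i$, then $\alpha(D-S)\le\alpha_i(D-S+1)$ for all $D\ge0$. Hence every $x$ has an index $i\le\infty$ with
$$T\Phi(x)\le T_{\alpha_i}\Phi(x)+\alpha_i .$$
The first such index partitions $\Omega$ into symmetric Borel sets $\Omega_i$.

Suppose that $w_i=\mu(\Omega_i)>0$. The law $\nu=\mu(\cdot\mid\Omega_i)$ has zero mean by symmetry, so Lemma~\ref{l:pair} applies. For $\nu$-almost every $x$, the law $\rho_x=k(x,\cdot)\nu$ has mean $tx$. Moreover,
$$\int\rho_x(\Phi)\,d\nu(x)=\nu(\Phi),\qquad\int D(\rho_x)\,d\nu(x)\le R(t)+\ln\frac1{w_i}.$$
Using $\rho_x$ in the definition of $T_{\alpha_i}\Phi(x)$, we obtain
$$
\int_{\Omega_i}(T\Phi-\Phi)\,d\mu\le\alpha_iw_i\Bigl(\ln\frac1{w_i}-\beta+1\Bigr)\le\alpha_ie^{-\beta},
$$
where the last step is maximization over $w_i$. Since $\sum_i\alpha_i=S$, this proves \eqref{key}.

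Now take $\eps=\delta/(12n)$ and choose $\beta\ge2$ so that $(R(t)+\beta)e^{-\beta}=\eps\eta$. This is possible because the left side exceeds $\eps\eta$ at $\beta=2$ and tends to zero. We have $R(t)\le\frac n2\ln\frac2\delta$. Also $\beta\le2\ln\frac{R(t)+1}{\eps\eta}$, since $\beta\le e^{\beta/2}$. Hence $S\le Cn\ln\frac1{\delta\eta}$. It remains to substitute $\gamma=\eps\eta$ and $e^{-\beta}=\eps\eta/S$ in Lemma~\ref{l:trim}.
\end{proof}

For instance, let $\delta=0.05$. The sample size on the $l_1$-ball grows like $20^n$. After a suitable removal of one percent of the volume, it grows no faster than $3.21^n$. The same bound holds for the cube and for the unit ball of every other norm.

\subsection{Sets Without Symmetry}

If $Q$ is not symmetric, the sets $\Omega_i$ need not be centered, and the proof above breaks down. We show instead that the entropy cost of one step is concentrated near its mean.

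\begin{theorem}\label{th:gen}
Every centered convex body $Q\subset\R^n$ has an $\eta$-trimming $Q'$ with
$$
P(Q',\delta)\ge\exp\Bigl(-\frac{Cn^{2/3}}{\delta^9\eta}\Bigr)(2\delta-\delta^2)^{n/2}.
$$
\end{theorem}

\begin{proof}
Apply Lemma~\ref{l:pair} to $\nu=\mu$ and keep the notation of its proof. All the laws $\nu_r$ are log-concave. We claim that
\begin{equation}\label{var}
\Var\Xi\le Cne^{8s}=Cn(1-t)^{-8}.
\end{equation}
The stochastic integrals in \eqref{xi} have variance at most $ns$, and $\Var\|U_r(Z)\|^2\le8n$ by Fact~\ref{f:let}. By the triangle inequality in $L^2$, it suffices to prove that
$$\Var\bigl(U_r(X)^\top U_r(X')\bigr)\le Cne^{6s}.$$
The conditional mean in \eqref{cross} is constant, so we may condition on $\F_r$. Equation \eqref{loc} keeps its form under an affine change of $x$, with $W$ replaced by another Brownian motion. Thus it is enough to bound $\Var(X^\top X')$ when the initial law $\nu$ is log-concave with bounded support, zero mean, and identity covariance. The time horizon only decreases in this reduction.

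We first follow the covariance estimate of \cite{El1,Let}. Put $J_l=\nu_r(U^{(l)}UU^\top)$, where $U^{(l)}$ is the $l$th coordinate of $U=U_r(x)$. Then
$$d\Sigma_r=\sum_l\Sigma_r^{1/2}J_l\Sigma_r^{1/2}\,dW^{(l)}_r-\Sigma_r\,dr .$$
By Fact~\ref{f:let}, $\tr J_l^2=\nu_r(U^{(l)}\,U^\top J_lU)\le(8\tr J_l^2)^{1/2}$. So $\tr J_l^2\le8$ in any orthonormal basis. Use a basis in which $\Sigma_r$ is diagonal, with entries $\sigma_i$. The array $(J_l)_{ij}$ is symmetric in its three indices. Therefore the drift of $\tr\Sigma_r^2$ is
$$
-2\tr\Sigma_r^2+\sum_{i,j,l}\sigma_i\sigma_j(J_l)_{ij}^2\le-2\tr\Sigma_r^2+\sum_i\sigma_i^2\tr J_i^2\le6\tr\Sigma_r^2 ,
$$
and $\E\tr\Sigma_r^2\le ne^{6r}$.

Next, $e^r\tr\Sigma_r$ is a martingale with diffusion vector $e^r\nu_r(\|x-a_r\|^2U)$. By Bessel's inequality and Fact~\ref{f:let}, the squared norm of this vector is at most $8e^{2r}\tr\Sigma_r^2$. It follows that $\Var\tr\Sigma_s\le ne^{6s}$. Fact~\ref{f:let} for the initial law gives
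\begin{equation}\label{total}
\Var\bigl(\nu_s(\|x\|^2)\bigr)+\E\Var_{\nu_s}\|x\|^2=\Var\|X\|^2\le8n .
\end{equation}
Given $\F_s$, the variable $X^\top X'$ has mean $\|a_s\|^2=\nu_s(\|x\|^2)-\tr\Sigma_s$. The variance of this mean is thus at most $18ne^{6s}$. The conditional variance of $X^\top X'$ is $2a_s^\top\Sigma_sa_s+\tr\Sigma_s^2$, and
$$
4a_s^\top\Sigma_sa_s=\Var_{\nu_s}\bigl(\|x\|^2-\|x-a_s\|^2\bigr)\le2\Var_{\nu_s}\|x\|^2+16\tr\Sigma_s^2 .
$$
By \eqref{total}, the conditional variance has expectation at most $17ne^{6s}$. This proves \eqref{var}.

Return to $\nu=\mu$ and put $\rho_x=k(x,\cdot)\mu$. Then $D(\rho_X)=\E(\ln k\mid X)$. Use Jensen's inequality, \eqref{pair}, and the bounds $z_+\le e^z$ and $(z-\beta)_+\le z^2/(4\beta)$ to get
$$
\E\bigl(D(\rho_X)-S\bigr)_+\le\E(\ln k-\Xi)_++\E\bigl(\Xi-R(t)-\beta\bigr)_+\le1+\frac{Cn}{\delta^8\beta}.
$$
Using $\rho_x$ in the definition of $T\Phi(x)$ gives \eqref{key}, with $\gamma$ equal to the right side. Lemma~\ref{l:trim} with $\beta=2n^{2/3}$ and $\eps=\delta n^{-1/3}/12$ completes the proof.
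\end{proof}

\subsection{The Lower Bound and Deterministic Grids}

The ball shows that the exponent in Theorems~\ref{th:sym} and~\ref{th:gen} is the best possible. This remains so for nonuniform samples, grids, and Sobol sequences.

\begin{theorem}\label{th:ball}
Let $Q'$ be any $\eta$-trimming of the unit Euclidean ball $B$. Then
$$P(Q',\delta)\le(2\delta-\delta^2)^{n/2}.$$
Moreover, let $N$ points of $Q'$ have an arbitrary joint law that does not depend on the objective. If they give accuracy $\delta$ on $Q'$ with probability at least $p$ for each linear function, then
$$N\ge\tfrac23\,p\,2^{-1/\delta}\,(2\delta-\delta^2)^{-(n-1)/2}.$$
\end{theorem}

\begin{proof}
Let $c$ be a point of $Q'$ of largest norm. The cap of $Q'$ in direction $c$ lies in the corresponding cap of $\|c\|B$, and hence in a half-ball of radius $(2\delta-\delta^2)^{1/2}$. Since $\Vol Q'\ge\frac23\Vol B$, the first bound follows.

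Now let $c$ be uniform on the unit sphere. The radial function of $Q'$ is at most its support function, so $\E h_{Q'}(c)^n\ge2/3$. As $h_{Q'}(c)\le1$, we have $h_{Q'}(c)\ge2^{-1/n}$ with probability at least $1/3$. For such $c$, success requires a point $x$ with $c^\top x\ge b$, where $b=(1-\delta)2^{-1/n}$. For fixed $x\in B$, the standard estimate for spherical caps bounds the probability of this inequality by $\frac12(1-b^2)^{(n-1)/2}$. Hence
$$p/3\le\tfrac12N(1-b^2)^{(n-1)/2}.$$
It remains to note that $1-b^2\le(2\delta-\delta^2)\bigl(1+\frac{2\ln2}{n\delta}\bigr)$.
\end{proof}

\subsection{Multiobjective Optimization}

The second problem of \cite{PS} is to describe the image of the feasible set under several linear criteria. After trimming, a sample of the same exponential size approximates all such images at once.

\begin{corollary}
Fix $\delta,\eta,p$. Let $Q$ be symmetric, and let $Q'$ be the trimming of Theorem~\ref{th:sym}. There is $N=O(n^7)(2\delta-\delta^2)^{-n/2}$ such that $N$ independent uniform points $\xi^{(i)}$ of $Q'$, or of $Q$ itself, have the following property with probability at least $p$:
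$$
\conv\bigl\{g(\xi^{(1)}),\dots,g(\xi^{(N)})\bigr\}\supset(1-\delta)\,g(Q')
$$
for every $m$ and every linear map $g\colon\R^n\to\R^m$. For centered $Q$ and the trimming of Theorem~\ref{th:gen}, the same holds with $e^{O(n^{2/3})}$ in place of $O(n^7)$. The implied constants depend only on $\delta,\eta,p$.
\end{corollary}

\begin{proof}
Under either law, each half-space $\{c^\top x\ge(1-\delta)h_{Q'}(c)\}$ has probability at least $\frac23P(Q',\delta)$. By Fact~\ref{f:net}, the sample meets all of them with probability at least $p$. Its convex hull then contains $(1-\delta)Q'$. Now apply $g$.
\end{proof}

\section{Main Results: Exponentially Small Cuts}\label{S:small}

In this section we write $\eta=\lambda^n$. The lower bounds on the sample size come from the double cone
$$\Delta_n=\{x=(y,1-z)\colon\ y\in\R^{n-1},\ \|y\|\le\min(z,2-z)\}.$$
It is symmetric, and $z$ is the depth below its upper tip. Its volume is $2\omega/n$, where $\omega$ is the volume of the unit ball in $\R^{n-1}$. For $z_0\le1$, the part $z\le z_0$ has relative volume $z_0^n/2$.

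\subsection{When the Exponent of the Ball Is Lost}

\begin{theorem}\label{th:cone}
Fix $\delta,\lambda\in(0,1)$, and for large $n$ let $Q'_n$ be any $\lambda^n$-trimming of $\Delta_n$. Then
$$
\limsup_{n\to\infty}P(Q_n',\delta)^{2/n}\le\delta^2+2\delta(1-\delta)\lambda<2\delta-\delta^2 .
$$
\end{theorem}

\begin{proof}
Take $\lambda<\lambda_1<\lambda_2<1$. The part of $\Delta_n$ where $\|y\|\ge\lambda_1$ and $z\le\lambda_2$ has relative volume at least $(\lambda_2^n-n\lambda_1^{n-1})/2$. For large $n$ this exceeds $\lambda^n$, so $Q_n'$ contains a point $(\bar y,1-\bar z)$ of this part. Put
$$
u=\bar y/\|\bar y\|,\qquad a=(1-\delta)\lambda_1,\qquad b=\delta+(1-\delta)\lambda_2,\qquad c=(u,b/a).
$$
Evaluating the objective at that point gives $(1-\delta)h_{Q_n'}(c)\ge a+(1-b)b/a$. Every point of the cap therefore satisfies
$$\|y\|\le z,\qquad u^\top y\ge\ell(z):=a+(z-b)b/a .$$
For fixed $z$, these conditions place $y$ in a ball of squared radius $z^2-\ell(z)_+^2$. If $\ell(z)\ge0$, this equals $b^2-a^2-(b^2/a^2-1)(z-b)^2$. If $\ell(z)<0$, then $z<(b^2-a^2)/b$. In both cases the squared radius is at most $b^2-a^2$. Integration over $0\le z\le2$ gives
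$$P(Q_n',\delta)\le\tfrac32\,n\,(b^2-a^2)^{(n-1)/2}.$$
Let $n\to\infty$, and then let $\lambda_1,\lambda_2\to\lambda$.
\end{proof}

For $\delta=0.05$ and $\lambda=0.9$, $0.5$, $0.1$, $0.01$, the base of the exponential sample size is thus at least $3.37$, $4.47$, $9.12$, $17.0$, respectively. These values lie between the bases $3.20$ and $20$ of the $l_2$- and $l_1$-balls.

\begin{corollary}\label{cor:iff}
Fix $\delta$, and let $0<\eta_n\le1/3$. Put $P_n=\inf_Q\sup_{Q'}P(Q',\delta)$, where $Q$ ranges over the symmetric convex bodies in $\R^n$ and $Q'$ over their $\eta_n$-trimmings. Then $P_n^{2/n}\to2\delta-\delta^2$ if and only if $\ln(1/\eta_n)=o(n)$.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorems~\ref{th:sym} and~\ref{th:ball}. If the condition fails, then $\eta_n\le\lambda^n$ along a subsequence for some $\lambda<1$, and Theorem~\ref{th:cone} applies.
\end{proof}

\subsection{The Whole Range of Cuts}

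Up to a factor $C^n$, the problem can be solved for all $\delta$ and $\eta$ together. The proof pairs a cap with a piece of the polar body, an idea used for polytope approximation in \cite{NNR,AFM}. Here the polar volume serves as a potential that limits the total amount of cutting.

\begin{theorem}\label{th:trade}
Let $\lambda=\eta^{1/n}$ and $q=\delta^{(n+1)/2}(\delta+\lambda)^{(n-1)/2}$. Every centered convex body $Q\subset\R^n$ has an $\eta$-trimming $Q'$ with $P(Q',\delta)\ge C^{-n}q$. Every $\eta$-trimming $Q'$ of $\Delta_n$ satisfies $P(Q',\delta)\le C^nq$.
\end{theorem}

\begin{proof}
\emph{Construction.} If $\delta>\lambda/4$, take $Q'=Q$ and use Fact~\ref{f:gr}. Assume now that $\delta\le\lambda/4$. Put $\eta_0=(\lambda/4)^n/3$ and $A=2^n\lambda/\eta_0$. Among the convex bodies $K$ with $(1-\lambda/2)Q\subset K\subset Q$, let $Q'$ maximize
$$A\,\frac{\Vol K}{\Vol Q}+\frac{\Vol K^\circ}{\Vol Q^\circ}.$$
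A maximizer exists by compactness. The second term lies between $1$ and $(1-\lambda/2)^{-n}\le1+2^n\lambda$. Comparison with $K=Q$ shows that $Q'$ is an $\eta_0$-trimming, and hence an $\eta$-trimming. Fact~\ref{f:gr} then gives $h_{Q'}\ge(1-\lambda/4)h_Q$.

Fix $c\ne0$, and let $K=\{x\in Q'\colon c^\top x\le(1-\delta)h_{Q'}(c)\}$. Since $(1-\lambda/4)^2\ge1-\lambda/2$, the body $K$ is a competitor. Let $v$ be the volume of the cap, and let $v^*=\Vol K^\circ-\Vol(Q')^\circ$. By maximality,
\begin{equation}\label{el}
A\,\frac v{\Vol Q}\ge\frac{v^*}{\Vol Q^\circ}.
\end{equation}

Both ratios are invariant under linear changes of variables. We may thus assume that $c=e_n$, $h_{Q'}(c)=1$, and $e_n\in Q'$. Put $\tau=1-\delta$ and $G=\{y\colon(y,\tau)\in Q'\}$. The body $G$ has the origin in its interior. The cap contains a pyramid over $G$, so $v\ge\delta\Vol G/n$. On the polar side, consider
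$$\Pi=\{(w,u)\colon\ 1<u\le1/\tau,\ w\in(1-\tau u)G^\circ\}.$$
A linear functional in $\Pi$ exceeds one at $e_n$, so it is not in $(Q')^\circ$. It is at most one on $G\times\{\tau\}$. The segment from any point of $K$ to $e_n$ meets this section, so the functional is at most one on all of $K$. Hence $\Pi\subset K^\circ\setminus(Q')^\circ$, and $v^*\ge\Vol\Pi\ge\delta^n\Vol G^\circ/n$. By \eqref{el} and Fact~\ref{f:pol},
$$
\Bigl(\frac v{\Vol Q}\Bigr)^2\ge\frac{\delta^{n+1}}{An^2}\cdot\frac{\Vol G\Vol G^\circ}{\Vol Q\Vol Q^\circ}\ge C^{-n}\delta^{n+1}\lambda^{n-1}.
$$
Since $\lambda\ge\frac45(\delta+\lambda)$, the first assertion follows.

\emph{Sharpness.} Let $Q'$ be an $\eta$-trimming of $\Delta_n$, and put $d=\delta+\lambda$. The body $Q'$ contains a point with $z\le2\lambda$. For $2\lambda\le1$ this follows by comparing volumes, and otherwise the origin is such a point. Let $f(y)=\frac12(d^2+\|y\|^2)^{1/2}$. Let $m\le2d$ be the minimum of $z-f(y)$ over $Q'$, attained at $x_*=(y_*,1-z_*)$. From $f(y_*)\le(d+z_*)/2$ we get $\|y_*\|\le z_*\le5d$.

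Put $w=\nabla f(y_*)$ and $c=(w,1)$, and note that $\|w\|\le1/2$. For $x\in Q'$,
$$
c^\top x_*-c^\top x=\bigl[z-f(y)-m\bigr]+\bigl[f(y)-f(y_*)-w^\top(y-y_*)\bigr].
$$
Both brackets are nonnegative, so $h_{Q'}(c)=c^\top x_*\le1$. On the cap, their sum is at most $\delta$. There we have
$$z/2\le z-w^\top y\le\delta+z_*-w^\top y_*\le17d/2,$$
and so $\|y\|\le17d$. On this ball, the eigenvalues of the Hessian of $f$ are at least $1/(Cd)$. The second bracket thus forces $\|y-y_*\|^2\le Cd\delta$. For each $y$, the first bracket confines $z$ to an interval of length $\delta$. The cap therefore has volume at most $\delta\,\omega\,(Cd\delta)^{(n-1)/2}$. Division by $\Vol Q'\ge4\omega/(3n)$ completes the proof.
\end{proof}

\section{Conclusions}

The exponential gap between the Euclidean ball and the less favorable sets in \cite{PS} is caused by a negligible part of their volume. For fixed accuracy, once any fixed positive fraction of a centered convex body may be removed, the ball determines the worst-case exponent. For symmetric bodies, a fraction $e^{-o(n)}$ is enough, and an exponentially small fraction is not. In all cases the guarantee concerns the maximum over the trimmed set, and the worst-case sample size remains exponential.

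The trimmings are given by existence proofs, and we have not tried to optimize the subexponential factors. For $\eta=\lambda^n$ with fixed $\lambda<1$, the base of the exponent is determined here only up to an absolute constant factor. Its exact value is left open.

\begin{thebibliography}{99}
\small
\bibitem{AFM} S.~Arya, G.~D.~da Fonseca, D.~M.~Mount, Economical convex coverings and applications, \emph{SIAM J. Comput.} 53 (2024).
\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, M.~K.~Warmuth, Learnability and the Vapnik--Chervonenkis dimension, \emph{J. ACM} 36 (1989).
\bibitem{BM} J.~Bourgain, V.~D.~Milman, New volume ratio properties for convex symmetric bodies in $\R^n$, \emph{Invent. Math.} 88 (1987).
\bibitem{BGP} S.~Brazitikos, A.~Giannopoulos, M.~Pafis, Half-space depth of log-concave probability measures, arXiv:2201.11992.
\bibitem{El1} R.~Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, \emph{Geom. Funct. Anal.} 23 (2013).
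\bibitem{El2} R.~Eldan, Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, \emph{Probab. Theory Related Fields} 176 (2020).
\bibitem{Fan} K.~Fan, Minimax theorems, \emph{Proc. Nat. Acad. Sci. USA} 39 (1953).
\bibitem{Gro} H.~Groemer, On the mean value of the volume of a random polytope in a convex set, \emph{Arch. Math.} 25 (1974).
\bibitem{Gru} B.~Gr\"unbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, \emph{Pacific J. Math.} 10 (1960).
\bibitem{HW} D.~Haussler, E.~Welzl, $\eps$-nets and simplex range queries, \emph{Discrete Comput. Geom.} 2 (1987).
\bibitem{Let} B.~Letwin, The KLS constant is $O(\log^{1/4}n)$, arXiv:2607.24164.
\bibitem{Nas} M.~Nasz\'odi, Approximating a convex body by a polytope using the epsilon-net theorem, \emph{Discrete Comput. Geom.} 61 (2019).
\bibitem{NNR} M.~Nasz\'odi, F.~Nazarov, D.~Ryabogin, Fine approximation of convex bodies by polytopes, \emph{Amer. J. Math.} 142 (2020).
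\bibitem{Paf} M.~Pafis, Cram\'er transform, half-space depth and threshold phenomena for convex bodies, arXiv:2608.29972.
\bibitem{PS} B.~Polyak, P.~Shcherbakov, Why does Monte Carlo fail to work properly in high-dimensional optimization problems?, arXiv:1603.00311.
\bibitem{Sch} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.
\bibitem{ZCOW} J.~Zou, J.~Chen, A.~\"Ozg\"ur, J.~Wang, A self-coupling Gaussian extremal inequality for information-constrained optimal transport with applications to rate-distortion-perception, arXiv:2610.25041.
\end{thebibliography}

\end{document}
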